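\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HH}{\mathbb H}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\fn}{\mathfrak n}
\allowdisplaybreaks

\begin{document}

\title{\textbf{\Large Approximating All Bilinear Forms of High-Dimensional Sample Covariance Matrices Simultaneously in a $K$-Sample Setting: The Critical Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} Sums of squares of cumulated bilinear forms of sample covariance matrices are considered for $K$ independent high-dimensional linear time series with $4+\delta$ moments and possibly long memory. Mause and Steland approximated these statistics using Brownian motions which depend on weighting vectors fixed in advance. We construct one matrix-valued Gaussian process per sample which serves all $\ell_1$-bounded weighting vectors simultaneously, with an explicit error bound. If the squared coefficients decay like $l^{-3/2-\vartheta}$, $0<\vartheta<1/2$, the critical growth of the dimension $d$ with the sample size $N$ is $\log d=N^{\kappa}$, where
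$\kappa=\min\{2\vartheta/(1-2\vartheta),\,4\vartheta/(1+2\vartheta)\}$.
For smaller exponents the error vanishes at a polynomial rate. For larger ones, and any admissible innovations, there are coefficients for which every coupling fails. For fixed weighting vectors there is no restriction on $d$.}

\section{INTRODUCTION}

Suppose that each of $K$ sites records a vector time series of large dimension $d$, and that one wants to know whether the covariance matrix has changed at some site. A convenient approach is to project the data onto weighting vectors $\bm v,\bm w$ and to follow the cumulated sum (CUSUM) of the products of the two projections. This leads to bilinear forms of the sequential sample covariance matrices, and the sites can be combined by adding the squares of these forms.

The main result of Mause and Steland (2020, Theorem 3.1) approximates this sum of squares, uniformly in time, by a sum of squared Brownian motions. It concerns linear processes with $4+\delta$ moments whose squared coefficients are $O(l^{-3/2-\vartheta})$, and it builds on Steland and von Sachs (2017) and Kouritzin (1995). The weighting vectors must be nonrandom, and the Brownian motions depend on them. The rate is unspecified, and a growth condition on the unspecified constants is part of the hypotheses. In practice, however, the direction of a change is unknown. One would like to choose $\bm v$ and $\bm w$ from the sample under test, or to maximize over them. This calls for a single approximation which is valid for all weighting vectors.

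Let us review the related literature. Steland and von Sachs (2018) treat an increasing number of forms, but divide by the square root of that number, so that an average error is controlled. Extensions to change-point regimes and factor models are due to Steland (2019) and Bours and Steland (2021). Mies and Steland (2022) give explicit rates for given projections of nonlinear series with short memory. In fixed dimension and under summable dependence, the rate of Koml\'os, Major and Tusn\'ady (1975) has been reached by Berkes, Liu and Wu (2014) and, under sharp conditions, by Li and Wu (2026). The closest simultaneous result under long memory is that of Zhai, Kolar and Wu (2026). For Gaussian innovations they approximate the distribution function of the largest entry of the error of the full-sample covariance matrix, provided that $\log d=o(N^{\vartheta/(6+5\vartheta)})$ in our notation. Their innovations may be vector-valued and their metric differs from ours, so neither result contains the other.

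This article determines the critical dimension for a coupling which is uniform in time and over the whole $\ell_1$-ball. Up to factors $N^{\tau}$ with $\tau>0$ arbitrarily small, the dimension contributes
\begin{equation}\label{gamma}
N^{-\vartheta}(\log d)^{\gamma(\vartheta)},\qquad \gamma(\vartheta)=\max\Big\{\frac12-\vartheta,\ \frac14+\frac\vartheta2\Big\},
\end{equation}
to the normalized worst-case error. We prove both the upper and the lower bound. The critical growth is therefore $\log d=N^{\kappa(\vartheta)}$ with
\begin{equation}\label{kappa}
\kappa(\vartheta)=\frac{\vartheta}{\gamma(\vartheta)}=\min\Big\{\frac{2\vartheta}{1-2\vartheta},\ \frac{4\vartheta}{1+2\vartheta}\Big\};
\end{equation}
for example, $\kappa(1/4)=2/3$. No more than $4+\delta$ moments are needed.

The proof uses several known ideas. The reduction to lagged products of innovations is the martingale approximation of Kouritzin (1995), and the dyadic decomposition goes back to Koml\'os, Major and Tusn\'ady (1975). Stein's method has been used for strong embeddings by Chatterjee (2012) and for transport bounds by Ledoux, Nourdin and Peccati (2015) and Bonis (2020). We interpolate with the cumulant expansion of Barbour (1986), as do Brailovskaya and van Handel (2024), and we iterate a matrix inequality in the manner of Haagerup and Pisier (1993). The main additional device is to order the Haar coefficients by the ratio of time scale to lag. In each term of the expansion the Lipschitz bound is spent on the coefficient with the smallest ratio, much as in the paraproducts of Bony (1981). Only operator norms then have to be estimated, and they do not involve $d$.

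Section 2 describes the model. Section 3 states the approximations and the lower bound, and Section 4 draws a consequence for change-point tests. All proofs are collected in Section 5.

\section{MODEL AND MAIN ASSUMPTIONS}

For a time horizon $T$, site $j\in\{1,\dots,K\}$ provides $N_j=N_j(T)$ observations of dimension $d_T$,
\[
\bm Y_{T,j,i}=\sum_{l=0}^\infty \bm c_{T,j,l}\,\epsilon_{j,i-l},\qquad i=1,\dots,N_j,
\]
with $\bm c_{T,j,l}\in\mathbb R^{d_T}$ and real innovations, where $N_j\to\infty$ as $T\to\infty$. We assume that, for constants $0<c_0\le C_0<\infty$, the following holds.
\begin{itemize}
\item[(A1)] $\|\bm c_{T,j,l}\|_\infty\le C_0(1+l)^{-3/4-\vartheta_j/2}$ for some $\vartheta_j\in(0,1/2)$.
\item[(A2)] The $\epsilon_{j,s}$ are independent and centered, and $E|\epsilon_{j,s}|^{q_j}\le C_0$ for some $q_j>4$.
\item[(A3)] $\sigma_{j,s}^2=E\epsilon_{j,s}^2\ge c_0$. For each $j$, either $\Var(\epsilon_{j,s}^2)\ge c_0$ for all $s$, or $\Var(\epsilon_{j,s}^2)=0$ for all $s$.
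\end{itemize}
Conditions (A1) and (A2) are those of Mause and Steland (2020). Condition (A3) is additional. It holds automatically if the innovations of each site are identically distributed with positive variance. We do not require the long-run variances to be positive or to converge.

Let $\cV=\cV_T$ be the absolutely convex hull of $M_T\ge2$ nonrandom vectors of $\ell_1$-norm at most one, and put
\[
\|\bm A\|_{\cV}=\sup_{\bm v,\bm w\in\cV}|\bm v^\top\bm A\bm w|.
\]
The unit vectors generate the whole $\ell_1$-ball. Then $M_T=d_T$, and $\|\bm A\|_\cV=\|\bm A\|_\infty$ is the largest absolute entry of $\bm A$. One fixed pair of weighting vectors per site corresponds to $M_T=2K$, whatever the value of $d_T$.

\section{ASYMPTOTICS}

We assume that the probability space carries a uniform random variable independent of the innovations. All approximations are constructed on this space.

\subsection{Approximations for the Sum of Squares Statistic}

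The centered partial sums are
\[
\bm D^{(j)}_{T,k}=\sum_{i=1}^k\big(\bm Y_{T,j,i}\bm Y_{T,j,i}^\top-E\bm Y_{T,j,i}\bm Y_{T,j,i}^\top\big).
\]
Suppressing $T$ and $j$ in the coefficients, put
\[
\bm\Theta_0=\sum_{l\ge0}\bm c_l\bm c_l^\top,\qquad
\bm\Theta_h=\sum_{l\ge0}(\bm c_l\bm c_{l+h}^\top+\bm c_{l+h}\bm c_l^\top),\quad h\ge1.
\]
By (A1), $\|\bm\Theta_h\|_\infty\le C(1+h)^{-1/2-\vartheta_j}$. The approximating process is
\begin{equation}\label{W}
\bm W^{(j)}_{T,k}=\sum_{s=1}^k\sum_{h\ge0}\bm\Theta_h\,G_{j,h,s}.
\end{equation}
Here the $G_{j,h,s}$ are independent centered normal variables, with variance $\Var(\epsilon_{j,s}^2)$ for $h=0$ and $\sigma_{j,s}^2\sigma_{j,s-h}^2$ for $h\ge1$.

If the second and fourth moments of the innovations do not depend on time, then $\bm W^{(j)}_T$ is the Brownian motion with the long-run covariance of $\bm Y_{T,j,i}\bm Y_{T,j,i}^\top$, observed at the integers. In that case $\bm v^\top\bm W_T^{(j)}\bm w$ is a standard Brownian motion multiplied by the long-run standard deviation $\alpha_{T,j}(\bm v,\bm w)$. In general it is a Brownian motion with a deterministic time change.

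With $\gamma$ as in \eqref{gamma}, let
\begin{equation}\label{rho}
\rho_{T,j}=N_j^{-\vartheta_j}(\log M_T)^{\gamma(\vartheta_j)}+N_j^{2/q_j-1/2}+N_j^{-\vartheta_j/2}.
\end{equation}
The last term is omitted if the innovations of site $j$ are symmetric.

\begin{theorem}\label{main}
Assume (A1)--(A3) and $\log M_T\le\min_jN_j$, and let $\tau>0$. The processes \eqref{W} can be constructed such that the pairs $(\bm D_T^{(j)},\bm W_T^{(j)})$, $j=1,\dots,K$, are independent and
\[
E\max_{k\le N_j}N_j^{-1/2}\big\|\bm D^{(j)}_{T,k}-\bm W^{(j)}_{T,k}\big\|_{\cV}\le C_jN_j^{\tau}\rho_{T,j}.
\]
The constant $C_j$ depends only on $\tau,\vartheta_j,q_j,c_0$ and $C_0$.
\end{theorem}

Put $R_T=\sum_jC_jN_j^\tau\rho_{T,j}$. Consider the sum of squares and its Gaussian counterpart,
\[
S_T=\sum_{j=1}^K\frac{(\bm v_j^\top\bm D^{(j)}_{T,k_j}\bm w_j)^2}{N_j},\qquad
S_T^*=\sum_{j=1}^K\frac{(\bm v_j^\top\bm W^{(j)}_{T,k_j}\bm w_j)^2}{N_j}.
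\]
The suprema below extend over all $k_j\le N_j$ and all $\bm v_j,\bm w_j\in\cV$. The \emph{bridge versions} are obtained by replacing $\bm D^{(j)}_{T,k}$ with $\bm D^{(j)}_{T,k}-(k/N_j)\bm D^{(j)}_{T,N_j}$, and likewise for $\bm W$.

\begin{corollary}\label{ssq}
In the setting of Theorem \ref{main},
\begin{equation}\label{root}
E\sup\big|\sqrt{S_T}-\sqrt{S_T^*}\big|\le R_T,
\end{equation}
and, for fixed $K$,
\begin{equation}\label{square}
\sup|S_T-S_T^*|=O_P\Big(\sum_{j=1}^KN_j^{2\tau}\rho_{T,j}\big[\rho_{T,j}+(\log M_T)^{1/4-\vartheta_j/2}\big]\Big).
\end{equation}
Both statements hold for the bridge versions, with $2R_T$ in \eqref{root}.
\end{corollary}

For $M_T=2K$, small $\tau$ and time-invariant moments, \eqref{square} gives the two weak approximations of Mause and Steland (2020, Theorem 3.1), with an explicit polynomial rate and without their hypothesis on the constants. For the whole $\ell_1$-ball and fixed $K$, the bound \eqref{root} tends to zero for small $\tau$ as soon as $\log d_T\le N_j^{\kappa_j}$ with some $\kappa_j<\kappa(\vartheta_j)$ for each $j$.

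\subsection{Approximations for the Pooled Sample Covariance Matrix}

The same processes approximate the pooled statistic. No condition on the ratios of the sample sizes is needed.

\begin{corollary}\label{pooled}
In the setting of Theorem \ref{main}, with $N=\sum_jN_j$,
\[
E\max_{k_1\le N_1,\dots,k_K\le N_K}N^{-1/2}\Big\|\sum_{j=1}^K\big(\bm D^{(j)}_{T,k_j}-\bm W^{(j)}_{T,k_j}\big)\Big\|_\cV\le R_T.
\]
\end{corollary}

\subsection{Sharpness of the Condition on the Dimension}

It suffices to consider one sample. The lower bound holds for all admissible innovations, including Gaussian ones.

\begin{theorem}\label{lower}
Let $K=1$, $N=N_1$ and $\vartheta\in(0,1/2)$, and let the innovations satisfy (A2) and (A3). Let $\cV$ be the $\ell_1$-ball and suppose that $(\log N)^2\le\log d_T\le N$. There are coefficients satisfying (A1) and a constant $c>0$ such that
\[
P\Big(\sup\big|\sqrt{S_T}-\sqrt{S_T^*}\big|\ge c\,\frac{N^{-\vartheta}(\log d_T)^{\gamma(\vartheta)}}{\sqrt{\log N}}\Big)\longrightarrow1,
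\]
uniformly over all couplings of $\bm D_T^{(1)}$ and $\bm W_T^{(1)}$.
\end{theorem}

This supremum is at most the error considered in Theorem \ref{main}. Hence \eqref{kappa} is the critical exponent both for Theorem \ref{main} and for \eqref{root}.

\begin{remark}
(i) The two branches of $\kappa$ meet at $\vartheta=1/6$ and have different causes. For smaller $\vartheta$, some coordinate has coefficients aligned with the remote past of the innovations, which inflates its sample variance. For larger $\vartheta$, the coordinates resolve more Gaussian degrees of freedom than there are innovations.

(ii) The exponent in the second term of \eqref{rho} cannot be lowered either. Take $Y_i=\epsilon_i$ i.i.d.\ symmetric with $P(|\epsilon_i|>x)=x^{-q}(\log x)^{-2}$ for large $x$. The largest increment of $\bm D$ is $N^{2/q+o_P(1)}$, while that of $\bm W$ is $O_P(\sqrt{\log N})$.

(iii) In the range of Theorem \ref{lower}, the bound of Theorem \ref{main} is thus optimal up to $N^\tau$ over the class of symmetric innovations. Without symmetry it is optimal if $\log d_T\ge N^{\kappa(\vartheta)/2}$, since the first term of \eqref{rho} then dominates the third. We do not claim that the third term is sharp, and we do not settle the boundary case $\log d_T=N^{\kappa(\vartheta)+o(1)}$.
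\end{remark}

\section{CHANGE-POINT TESTS}

When the direction of a change is unknown, it is natural to maximize over the weighting vectors and to use
\[
\breve Q_T=\sum_{j=1}^K\max_{k\le N_j}\frac1{N_j}\Big\|\sum_{i\le k}\bm Y_{T,j,i}\bm Y_{T,j,i}^\top-\frac k{N_j}\sum_{i\le N_j}\bm Y_{T,j,i}\bm Y_{T,j,i}^\top\Big\|_\cV^2 .
\]
Let $\breve Q_T^*$ be the supremum of the bridge version of $S_T^*$. Under the null hypothesis $H_0$, the covariance matrix of each sample is constant in time.

\begin{lemma}\label{test}
Under $H_0$ and the assumptions of Theorem \ref{main}, for all $x$ and all $\delta>0$,
\[
P\big((\breve Q^*_T)^{1/2}>x+\delta\big)-\frac{2R_T}\delta\le P\big(\breve Q_T^{1/2}>x\big)\le P\big((\breve Q_T^*)^{1/2}>x-\delta\big)+\frac{2R_T}\delta .
\]
\end{lemma}

If $R_T\to0$, the $(1-\alpha)$-quantile of $(\breve Q_T^*)^{1/2}$, increased by $R_T^{1/2}$, is therefore a critical value of asymptotic level at most $\alpha$. It remains valid when the weighting vectors are selected from $\cV$ by any rule using the same data, since the resulting statistic is at most $\breve Q_T$. The quantile depends on the covariance of \eqref{W}, whose estimation we do not study.

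\section{PROOFS}

\subsection{Notation and Tools}

We treat one sample and drop $T$ and $j$. Let $n$ be the smallest power of two with $n\ge N\vee8$, and put
\[
\beta=\tfrac34+\tfrac\vartheta2,\qquad L=n^{1/q},\qquad \ell=\log(M\vee n)\le n,\qquad \gamma=\max\{2-2\beta,\ \beta-\tfrac12\},
\]
\[
r_0=L^2+n^{2-2\beta}\ell^\gamma,\qquad b_0=L^4\vee n^{1-\vartheta},\qquad r=r_0+\sqrt{b_0}.
\]
For symmetric innovations we take $b_0=L^4$ instead. Note that $Ln^{1-\beta}\le r_0$.

The projection onto a generator of $\cV$ has the form $Y_i(c)=\sum_lc_l\epsilon_{i-l}$. After division by $C_0$ we have $|c_l|\le(1+l)^{-\beta}$. By bilinearity, $\|\cdot\|_\cV$ is a maximum over pairs $c,c'$ of these $M$ filters. We write $D_k(c,c')$, $W_k(c,c')$ and $\theta_h=\theta_h(c,c')$ for the corresponding bilinear forms.

The letters $A,B$ denote powers of two, except in the proof of Theorem \ref{lower}. Put
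\[
c^A_l=c_l1\{A\le l+1<2A\},\qquad \bar c=\sum_{A<n}c^A,\qquad \bar\theta_h=\theta_h(\bar c,\bar c'),\qquad \cH_B=[B,2B)\cap\mathbb Z .
\]
We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L_p$-norm. Then
\[
|c^A|\le A^{1/2-\beta},\qquad \sum_l|c_l^A|\le A^{1-\beta},\qquad |\bar\theta_h|\le C(1+h)^{1-2\beta}.
\]

We write $\xi\prec y$ if $\|\xi\|_p\le Cp^Cy$ for all $p\ge\log n$. For nonrandom $\xi$ this means $|\xi|\le C(\log n)^Cy$. The relation is preserved by products, by sums of $(\log n)^C$ terms, and by maxima of $n^C$ terms. When lags beyond $n$ occur, $n$ is replaced by the largest lag in this definition. The additional logarithms will be absorbed by geometric series. The letter $Z$ always denotes a standard normal vector.

We use four standard facts.

\smallskip\noindent
(B) \emph{Bernstein's inequality} (Tropp, 2012, Theorem 1.6). Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|\le R$, and let $v^2=\|\sum EX_iX_i^\top\|\vee\|\sum EX_i^\top X_i\|$. Then
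\[
P\Big(\Big\|\sum X_i\Big\|\ge x\Big)\le(d_1+d_2)\exp\{-x^2/(2v^2+2Rx/3)\}.
\]
Hence $\|\sum X_i\|\prec v+R$ if $d_1+d_2\le n^C$.

\smallskip\noindent
(G) \emph{Gaussian comparison.} If $\fn$ is a seminorm and $X$ is centered Gaussian with covariance at most $\sigma^2I$, then $\|\fn(X)\|_p\le C\sqrt p\,\sigma E\fn(Z)$. This follows from Jensen's inequality and Gaussian concentration.

\smallskip\noindent
(D) \emph{Decoupling} (de la Pe\~na and Gin\'e, 1999, Theorem 3.1.1). If the $\xi_i$ are independent and $(\tilde\xi_i)$ is an independent copy, then
$E\fn(\sum_{i\ne i'}f_{ii'}(\xi_i,\xi_{i'}))^p\le C^pE\fn(\sum_{i\ne i'}f_{ii'}(\xi_i,\tilde\xi_{i'}))^p$ for $p\ge1$.

\smallskip\noindent
(C) \emph{Cumulant expansion.} Let $X=(X_a)$ be centered with $|X_a|\le\bar X_a$, and let $\phi$ be smooth. Then
\[
EX_{a_1}\phi(X)=\sum_{k=2}^{k_0}\frac1{(k-1)!}\sum_{a_2,\dots,a_k}\cum(X_{a_1},\dots,X_{a_k})\,E\partial_{a_2}\cdots\partial_{a_k}\phi(X)+\mathrm{Rem},
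\]
\[
|\mathrm{Rem}|\le C(k_0)\sum_{a_2,\dots,a_{k_0+1}}\bar X_{a_1}\cdots\bar X_{a_{k_0+1}}\sup|\partial_{a_2}\cdots\partial_{a_{k_0+1}}\phi| .
\]
Indeed, the moment--cumulant formula shows that $\mathrm{Rem}=0$ for polynomials of degree less than $k_0$, and Taylor's formula gives the general case. Also, by H\"older's inequality, $|\cum(X_1,\dots,X_k)|\le C(k)\prod\|X_j\|_{p_j}$ if $\sum1/p_j\le1$.

\smallskip
For an interval $I$ put $F(z,I)=\sup_\varphi|\sum_{s\in I}z_se^{\mathrm is\varphi}|$. This bounds $|z1_I|$ and the operator norm of convolution with $z1_I$. Up to a factor two, the supremum is attained on a grid of $C|I|$ points. For independent centered $z_s$ with $|z_s|\le\lambda$ and $\|z_s\|_2\le\sigma$, (B) therefore gives
\begin{equation}\label{F1}
F(z,I)\prec\sigma|I|^{1/2}+\lambda .
\end{equation}
Now let $R\ge n$, truncate the $\epsilon_s$ with $|s|\le R$ at $R^{1/q}$, and recenter. The sum of the absolute values of the remainders has $L_2$-norm at most $CR^{1/q}$. Hence
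\begin{equation}\label{F2}
\Big\|\max_{I\subset[-R,R],\,|I|\le m}F(\epsilon,I)\Big\|_2\prec\sqrt m+R^{1/q}.
\end{equation}

\subsection{Reduction to Lagged Products}

\begin{lemma}\label{width}
For $B\le B'$,
\[
E\max_{c,c'}\Big|\sum_{h\in\cH_B}Z_h\sum_{l:\,l+h+1\ge B'}c_lc'_{l+h}\Big|\le C\sqrt{\log 2B}\;(\ell\wedge B)^{\beta-1/2}B^{1-\beta}B'^{\,1/2-\beta}.
\]
The same holds for the filters $\bar c,\bar c'$.
\end{lemma}

\begin{proof}
The part of $c'$ which occurs has Euclidean norm at most $CB'^{\,1/2-\beta}$. Split $c$ according to whether $l+1\le B/\ell$. The first part vanishes if $B<\ell$, and otherwise has $\ell_1$-norm at most $C(B/\ell)^{1-\beta}$. By Young's inequality and the bound for the maximum of $M^2$ normal variables, it contributes at most $C\sqrt\ell(B/\ell)^{1-\beta}B'^{\,1/2-\beta}$.

The second part has Euclidean norm at most $C(1\vee B/\ell)^{1/2-\beta}$. Its contribution is at most the product of the two Euclidean norms and $EF(Z,\cH_B)\le C\sqrt{B\log2B}$.
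\end{proof}

In particular, with $\Upsilon_B=(\ell\wedge B)^{\beta-1/2}B^{3/2-2\beta}\le B^{1-\beta}$, we have for $B<n$
\begin{equation}\label{ups}
E\max_{c,c'}\Big|\sum_{h\in\cH_B}\bar\theta_hZ_h\Big|\prec\Upsilon_B,\qquad(\sqrt B+L)\Upsilon_B\le Cr_0 .
\end{equation}
The next lemma transfers such bounds to variables with only $q$ moments.

\begin{lemma}\label{compare}
Let $(z_s,z'_s)$, $s\in\mathbb Z$, be independent pairs of centered variables with absolute $q$th moments at most $C$, $\|z_s\|_2\le\sigma$ and $\|z_s'\|_2\le\sigma'$. Let $\fn$ be a seminorm on $\mathbb R^H$ with $\fn(x)\le\mu\sum|x_h|$, and put $\Gamma_I=(\sum_{s\in I}z_sz'_{s-h})_{h=1}^H$. For $m\le n$ and $1\le R\le n+H$,
\[
E\max_{I\subset[-n,n],\,|I|\le m}\fn(\Gamma_I)\prec\Big(\sigma\sigma'\sqrt m+\big(H(m\wedge H)\big)^{1/4}+R\Big)E\fn(Z)+\mu nHR^{1-q}.
\]
\end{lemma}

\begin{proof}
By (D) and symmetrization we may assume that $z$ and $z'$ are independent sequences of symmetric variables. Split $z_s$ into the parts on which $\lambda/2<|z_s|\le\lambda$, $\lambda=2,4,\dots$, and the part on which $|z_s|\le\lambda=1$. Part $\lambda$ is symmetric, has $L_1$-norm at most $C\lambda^{1-q}$, and has $L_2$-norm at most $\sigma_\lambda=\sigma\wedge(C/\lambda)$. Do the same for $z'$. The pairs with $\lambda\lambda'>R$ contribute at most
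\[
C\mu nH\sum_{\lambda\lambda'>R}(\lambda\lambda')^{1-q}\prec\mu nHR^{1-q}.
\]

Fix one of the other pairs, and call the parts $z,z'$ again. We have $\Gamma_I=\mathsf T^\top z'$, where $\mathsf T_{i,h}=z_{i+h}1\{i+h\in I\}$. By symmetry and Jensen's inequality, we may multiply the $z_i'$ by independent standard normal variables at the cost of a constant. By (G) it then suffices to bound $\|\diag(z')\mathsf T\|$. By \eqref{F1}, $\|\mathsf T\|\prec\sigma_\lambda\sqrt m+\lambda$, and the rows of $\mathsf T$ have norms $\prec\sigma_\lambda\sqrt{m\wedge H}+\lambda$. Given $z$, the rows of $\diag(z')\mathsf T$ are independent, and (B) yields
\begin{align*}
\|\diag(z')\mathsf T\|&\prec\sigma'_{\lambda'}(\sigma_\lambda\sqrt m+\lambda)+\lambda'(\sigma_\lambda\sqrt{m\wedge H}+\lambda)\\
&\prec\sigma\sigma'\sqrt m+(\lambda'/\lambda)\sqrt{m\wedge H}+R .
\end{align*}
Alternatively, $\Gamma_I=\mathsf T^\top z$ with $\mathsf T_{s,h}=z'_{s-h}1\{s\in I\}$. This matrix has norm $\prec\sigma'_{\lambda'}\sqrt{m+H}+\lambda'$ and row norms $\prec\sigma'_{\lambda'}\sqrt H+\lambda'$. The same argument now gives the factor $\sigma\sigma'\sqrt m+(\lambda/\lambda')\sqrt H+R$. The smaller of the two middle terms is at most their geometric mean.
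\end{proof}

Let $\eta_{0,s}=\epsilon_s^2-\sigma_s^2$, and $\eta_{h,s}=\epsilon_s\epsilon_{s-h}$ for $h\ge1$.

\begin{lemma}\label{reduce}
We have
\[
E\max_{c,c',k\le n}\Big|D_k-\sum_{h<n}\bar\theta_h\sum_{s=1}^k\eta_{h,s}\Big|\prec r_0,\qquad
E\max_{c,c',k\le n}\Big|W_k-\sum_{h<n}\bar\theta_h\sum_{s=1}^kG_{h,s}\Big|\prec r_0 .
\]
\end{lemma}

\begin{proof}
For the second bound use L\'evy's inequality, (G), and Lemma \ref{width} with $B'=B\vee n$. Including lag zero, this gives, up to logarithms,
\[
n^{3/2-2\beta}+\sqrt n\sum_B\ell^{\beta-1/2}B^{1-\beta}(B\vee n)^{1/2-\beta}\prec r_0 .
\]
For the first bound we split both filters into short and long lags. Centering at most doubles each of the following estimates.

\emph{Two short lags.} Put $Y_i^{k}(c)=\sum_{s\le k}c_{i-s}\epsilon_s$ and $\mathcal R_k=\sum_{i>k}Y_i^{k}(\bar c)Y_i^{k}(\bar c')$. Sorting the products by their later innovation gives
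\[
\sum_{i=1}^kY_i(\bar c)Y_i(\bar c')=\sum_{s=1}^k\sum_{h<n}\bar\theta_h\epsilon_s\epsilon_{s-h}+\mathcal R_0-\mathcal R_k .
\]
The vector $(Y_i^{k}(c^A))_{i>k}$ has norm at most $A^{1/2-\beta}F(\epsilon,(k-2A,k])$. By \eqref{F2} and the Cauchy--Schwarz inequality, $E\max|\mathcal R_k|\prec(n^{1-\beta}+L)^2\prec r_0$.

\emph{Two long lags.} Put $S_A=\max_c(\sum_{i=1}^nY_i(c^A)^2)^{1/2}$. By \eqref{F2},
\begin{equation}\label{SA}
\|S_A\|_2\prec A^{1/2-\beta}(n\vee A)^{1/2}.
\end{equation}
Let $A\ge n$. After symmetrization, the $nM$ variables $Y_i(c^A)$ are conditionally sub-Gaussian with variance parameter $A^{-2\beta}\sum_{-2A<s\le n}\epsilon_s^2$. So we also have $\|S_A\|_2\le C\sqrt{n\ell}A^{1/2-\beta}$. Using \eqref{SA} for $A\le n\ell$ and this bound otherwise, we get $\sum_{A\ge n}\|S_A\|_2\prec(n\ell)^{1-\beta}$. The products of long lags therefore contribute $\prec(n\ell)^{2-2\beta}\le r_0$.

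\emph{A short and a long lag.} For $A<n\le B$ let $e_{A,B}=E\max_{c,c',k}|\sum_{i=1}^kY_i(c^A)Y_i(c'^B)|$. By \eqref{SA},
\[
e_{A,B}\prec(AB)^{1/2-\beta}(nB)^{1/2}.
\]
On the other hand, the sum equals $\sum_lc^A_l\sum_{h=1}^{2B}c'^B_{l+h}\sum_{s=1-l}^{k-l}\epsilon_s\epsilon_{s-h}$. For each $l$ apply Lemma \ref{compare} with $\fn(x)=\max_{c'}|\sum_hc'^B_{l+h}x_h|$, $\mu=B^{-\beta}$, $m=n$ and $R=(nB)^{1/4}$. Since $E\fn(Z)\le C\sqrt\ell B^{1/2-\beta}$,
\[
e_{A,B}\prec(AB)^{1/2-\beta}(\ell A)^{1/2}(nB)^{1/4}.
\]
For $B\le n\ell^2$, take the geometric mean of the two bounds with weights $2-2\beta$ and $2\beta-1$. It equals
\[
n^{2-2\beta}\ell^{\beta-1/2}(B/n)^{5/4-3\beta/2}\le n^{2-2\beta}\ell^\gamma .
\]
For $B>n\ell^2$, the second bound sums over $A$ to $Cn^{5/4-\beta}\ell^{1/2}B^{3/4-\beta}$. As $\beta>3/4$, the sum over these $B$ is $\prec(n\ell)^{2-2\beta}$.
\end{proof}

\subsection{Haar Cells and Operator Norms}

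Let $\HH$ be the Euclidean space of arrays $w=(w_{h,s})$, $0\le h<n$, $1\le s\le n$. If $\Var(\epsilon_s^2)\equiv0$, the row $h=0$ is deleted and everything referring to it is ignored. It remains to couple $\eta$ and $G$ in the seminorm
\[
\|w\|_*=\max_{c,c',k\le n}\Big|\sum_h\bar\theta_h\sum_{s\le k}w_{h,s}\Big|\le C\sqrt n\,|w| .
\]

Divide the orthonormal Haar basis of $\mathbb R^n$ into families according to the length $m$ of the support. The constant function forms a separate family, with $m=n$. The members $\psi$ of a family have disjoint supports, on which $|\psi|=m^{-1/2}$.

A \emph{cell} $a$ consists of such a family and a set of lags. The set is $\{0\}$ for a \emph{zero cell}, and $\cH_B$ with $B<n$ for a \emph{positive cell}. Let $\HH_a$ be the space with basis $e_h\otimes\psi$, where $h$ and $\psi$ belong to the cell. Let $P_a$ be the orthogonal projection onto $\HH_a$, and $Z_a=P_aZ$. There are $O(\log^2n)$ cells, and $\HH=\bigoplus_a\HH_a$. The \emph{level} of $a$ is
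\[
u_a=m/b_a,\qquad b_a=b_0\ \text{ for a zero cell},\qquad b_a=B\vee L^2\ \text{ for a positive cell}.
\]

For given $k$, at most one $\psi$ in a family has $\sum_{s\le k}\psi(s)\neq0$. Thus
\begin{equation}\label{haar}
\|w\|_*\le\sqrt m\max_{\psi,c,c'}\Big|\sum_h\bar\theta_h\langle w,e_h\otimes\psi\rangle\Big|,\qquad w\in\HH_a .
\end{equation}
By \eqref{ups} and (G), it follows that
\begin{equation}\label{Za}
E\|Z_a\|_*\prec r\sqrt{u_a}.
\end{equation}
Put $\Gamma(z,z')_{h,s}=z_sz'_{s-h}1\{h\ge1\}$. For $z,z'$ as in Lemma \ref{compare},
\begin{equation}\label{Ga}
E\|P_a\Gamma(z,z')\|_*\prec r(1+\sigma\sigma'\sqrt{u_a}).
\end{equation}
To see this, use \eqref{haar} and apply Lemma \ref{compare} to the halves of the supports, with $H=2B$, $R=\sqrt{b_a}$ and $\mu=CB^{1-2\beta}$. Its first term is handled by \eqref{ups}. Its last term is at most $CnB^{2-2\beta}b_a^{(1-q)/2}\le Cnb_a^{1-q/2}\le CL^2$.

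Let $\mathcal S=\{1-n,\dots,n\}$. For $w\in\HH$, let $\hat w$ be the symmetric $\mathcal S\times\mathcal S$ matrix with entry $w_{h,s}$ at $(s,s-h)$ and $(s-h,s)$ for $h\ge1$, and zeros elsewhere. Its diagonal vanishes, and $\langle w,\Gamma(z,z)\rangle=\frac12z^\top\hat wz$. Define maps from $\HH_a$ to $\mathbb R^{\mathcal S}$ by
\[
\Phi_a(z)w=\hat wz\quad\text{(positive cell)},\qquad\Phi_aw=(w_{0,s}1\{s\ge1\})_{s\in\mathcal S}\quad\text{(zero cell)}.
\]
We regard them as matrices in the basis $e_h\otimes\psi$. For a zero cell, $\|\Phi_a\|=1$ and the rows have norm at most $m^{-1/2}$.

\begin{lemma}\label{op}
Let $(z_i,z_i')$, $i\in\mathcal S$, be independent pairs of centered variables which are bounded by $CL$ and have fourth moments at most $C$. Let $Q=\diag(Q_s)$ be nonrandom with $\|Q\|\le C$. Let $a,a'$ be positive cells with levels $u,u'\ge1$.
\begin{itemize}
\item[(i)] $\|\Phi_a(z)\|\prec1$, and the rows of $\Phi_a(z)$ have norms $\prec u^{-1/2}$.
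\item[(ii)] $\|\Phi_a(z)^\top Q\Phi_{a'}(z')-P_a\Delta P_{a'}\|\prec(u\wedge u')^{-1/2}$, where $\Delta$ is diagonal with entries
\[
\Delta_{h,s}=Q_sEz_{s-h}z'_{s-h}+Q_{s-h}Ez_sz_s'.
\]
\item[(iii)] For a zero cell $a_0$ with support length $m_0$, the matrix $\Phi_{a_0}^\top Q\Phi_a(z)$ has row norms $\prec u^{-1/2}$ and column norms $\prec m_0^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\Phi_a(z)=\sum_iz_iJ_i$, where $J_iw=\hat we_i$, and let $\sum_w$ run over the basis of $\HH_a$. We claim that
\begin{equation}\label{J}
\sum_iJ_i^\top J_i=2I,\qquad\|J_i\|^2\le\frac2m\le\frac2{uL^2},\qquad\sum_iJ_iJ_i^\top=\sum_w\hat w^2\preceq\frac4uI .
\end{equation}
The first relation says that $\|\hat w\|_F^2=2|w|^2$. The second follows from $w_{h,s}^2\le m^{-1}\sum_{s'}w_{h,s'}^2$ on $\HH_a$. For the third, note that $(\hat wx)_s=\psi(s)x_{s-h}+\psi(s+h)x_{s+h}$ if $w=e_h\otimes\psi$. Consequently
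\begin{equation}\label{rows}
\sum_w(\hat wx)_s^2\le\frac2m\sum_{h\in\cH_B}(x_{s-h}^2+x_{s+h}^2),
\end{equation}
where $x=0$ outside $\mathcal S$. Sum over $s$ and use $B/m\le1/u$.

(i) The first bound follows from (B) and \eqref{J}. By \eqref{rows} and \eqref{F1}, the squared row norms are $\prec(B+L^2)/m\le2/u$.

(ii) Let $J_i'$ belong to $a'$. The product equals $\sum_{i,i'}z_iz'_{i'}J_i^\top QJ'_{i'}$. The bilinear form of its expectation is $\sum_{s,i}Q_s\hat w_{si}\hat w'_{si}Ez_iz_i'=\langle w,\Delta w'\rangle$. The centered terms with $i=i'$ are bounded by $C/\sqrt{uu'}$ and have $v^2\le C/(u\wedge u')$, so (B) handles their sum.

Apply (D) to the other terms and restore the diagonal, which is bounded in the same way. It remains to estimate $\sum_iz_iJ_i^\top Q\Psi$, where $\Psi=\Phi_{a'}(z')$ is now independent of $z$. We use (B) given $\Psi$. By \eqref{J}, the summands are bounded by $Cu^{-1/2}\|\Psi\|$, and one of the two variances is at most $C\|\Psi\|^2/u$. The other is at most
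\[
C\sup_{|w|=1}\sum_i|\Psi^\top Q\hat we_i|^2=C\|\Xi\|^2,\qquad\Xi w=\hat wQ\Psi,
\]
where $\Xi$ maps $\HH_a$ into the matrices with the Frobenius norm.

Write $\Xi=\sum_iz_i'\Xi_i$ with $\Xi_iw=\hat wQJ_i'$. By \eqref{J}, $L\|\Xi_i\|\le Cu'^{-1/2}$ and $\sum_i\|\Xi_iw\|_F^2\le C|w|^2/u'$. The Gram matrix of the $J_i'$ in the Frobenius inner product is $\sum_{w'}\hat w'^2$, which has norm at most $4/u'$. Hence, for every matrix $Y$,
\[
\sum_i|\Xi_i^\top Y|^2=\sum_w\sum_i\langle Q\hat wY,J_i'\rangle_F^2\le\frac4{u'}\sum_w\|Q\hat wY\|_F^2\le\frac C{uu'}\|Y\|_F^2 .
\]
So (B) gives $\|\Xi\|\prec u'^{-1/2}$. Together with (i) this proves (ii).

(iii) The row belonging to a Haar function $\psi_0$ is $\sum_iz_iJ_i^\top Q\psi_0$, and (B) and \eqref{J} give the claim. The column belonging to a basis vector $w$ is $\sum_iz_i\Phi_{a_0}^\top Q\hat we_i$. At most $2m$ of the vectors $\hat we_i$ are nonzero, and each has at most two nonzero entries, of size $m^{-1/2}$. Thus $|\Phi_{a_0}^\top Q\hat we_i|\le C(mm_0)^{-1/2}$. Apply (B) and use $L\le\sqrt m$.
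\end{proof}

\subsection{The Coupling}

\begin{proposition}\label{core}
Let $\tau>0$. If $|f(w)-f(w')|\le\|w-w'\|_*$ on $\HH$, then $|Ef(\eta)-Ef(G)|\prec n^\tau r$.
\end{proposition}

\begin{proof}
By mollification we may assume that all derivatives of $f$ of positive order are bounded. We first replace the contribution of a bounded component of the innovations by a Gaussian vector. That vector then supplies the smoothing needed for the heavy-tailed component.

\emph{Step 1: splitting.} Let $\pi_s$ be the law of $\epsilon_s$. By (A2) and (A3), $E\epsilon_s^+=E\epsilon_s^-\ge c$, and the $\epsilon_s^4$ are uniformly integrable. Choose a constant $L_0$ such that, for all $s$, the event $|\epsilon_s|\le L_0$ has probability at least $1/2$ and carries at least half of $E\epsilon_s^+$ and of $E\epsilon_s^-$. Enlarging $L_0$, we may assume that the conditional variances of $\epsilon_s$ and $\epsilon_s^2$ given this event are at least $c_0/2$.

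Restrict $\pi_s$ to $[-L_0,L_0]$, multiply it on one half-line by a factor in $[1/2,1]$ so that the mean vanishes, and normalize. The resulting law $\pi_s^1$ satisfies
\[
\tfrac12\pi_s(\,\cdot\mid[-L_0,L_0])\le\pi_s^1\le4\pi_s .
\]
Thus $\pi_s=\frac18\pi_s^1+\frac78\pi_s^2$ with a centered law $\pi_s^2\le\frac87\pi_s$. We may therefore write
\[
\epsilon_s=x_s+y_s,\qquad x_s=\chi_s\omega_s,\qquad y_s=(1-\chi_s)\omega_s',
\]
with independent $\chi_s\sim\mathrm{Bernoulli}(1/8)$, $\omega_s\sim\pi_s^1$ and $\omega_s'\sim\pi_s^2$. Likewise $\eta_{0,s}=\xi_s+\zeta_s$, where
\[
\xi_s=\chi_s(\omega_s^2-E\omega_s^2),\qquad\zeta_s=\chi_sE\omega_s^2+y_s^2-\sigma_s^2 .
\]
We identify $\xi$ and $\zeta$ with arrays supported on lag zero. Let $\mathcal G$ be the $\sigma$-field generated by $\chi$ and $\omega'$.

The covariance of $G$ is $\Sigma^1+\Sigma^2$, with diagonal matrices given by $\Sigma^1_{0,s}=E\xi_s^2$, $\Sigma^2_{0,s}=E\zeta_s^2$ and, for $h\ge1$,
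\[
\Sigma^2_{h,s}=Ey_s^2Ey_{s-h}^2,\qquad\Sigma^1_{h,s}=\sigma_s^2\sigma_{s-h}^2-\Sigma^2_{h,s}\ge Ex_s^2Ex_{s-h}^2 .
\]
By construction, $\Sigma^1\succeq cI$.

\emph{Step 2: truncation.} Call a cell \emph{coarse} if $u_a\ge n^{2\tau}$, and let $P$ be the sum of the $P_a$ over the coarse cells. Write $[X]_\lambda$ for the centered version of $X1\{|X|\le\lambda\}$. With $\lambda_a=L\wedge n^{-\tau}\sqrt{u_a}$, put
\[
\bar y_s=(1-\chi_s)[\omega'_s]_L,\qquad y_s^a=(1-\chi_s)[\omega_s']_{\lambda_a},\qquad\bar\zeta_s=[\zeta_s]_{L^2}.
\]
Since $L^{1-q/2}=L/\sqrt n\le u_a^{-1/2}$, and since the fourth moments are bounded,
\begin{equation}\label{trunc}
\|y_s-\bar y_s\|_2+\|y_s-y_s^a\|_2\le Cn^\tau u_a^{-1/2}.
\end{equation}
Define
\[
\eta^1=P\big\{\Gamma(x+\bar y,x+\bar y)-\Gamma(\bar y,\bar y)+\xi\big\},\qquad
\eta^2=\sum_{a\ \rm coarse}P_a\Gamma(y^a,y^a)+P\bar\zeta .
\]
Let $G^\iota\sim\mathcal N(0,P\Sigma^\iota P)$, $\iota=1,2$, and $Z^*=\sum_{a\ \rm coarse}n^\tau u_a^{-1/2}Z_a$ be independent of each other and of the variables above. Then $G^1+G^2$ has the law of $PG$. We claim that
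\begin{equation}\label{cost}
E\|\eta-\eta^1-\eta^2\|_*+E\|G-PG\|_*+E\|Z^*\|_*\prec n^\tau r .
\end{equation}
The Gaussian terms are bounded by (G) and \eqref{Za}. Positive cells which are not coarse are covered by \eqref{Ga}. On a coarse positive cell, $\eta-\eta^1-\eta^2$ is a sum of four terms $P_a\Gamma(z,z')$. In each of them one factor obeys the bound in \eqref{trunc}, so \eqref{Ga} applies again. At lag zero, $E\sum_{s=1}^n|\zeta_s-\bar\zeta_s|\le CnL^{2-q}=CL^2$. Finally, on a zero cell which is not coarse, \eqref{haar} and (B) give $\|P_a(\xi+\bar\zeta)\|_*\prec\sqrt m+L^2\prec n^\tau r$. This proves \eqref{cost}. From now on all cells are coarse.

\emph{Step 3: two interpolations.} For $0\le t\le1$ put
\[
F_t^1=\sqrt{1-t}\,\eta^1+\eta^2+\big(\sqrt t\,G^1+Z^*\big),\qquad
F_t^2=\sqrt{1-t}\,\eta^2+\big(\sqrt t\,G^2+G^1\big).
\]
We have $F_0^1=\eta^1+\eta^2+Z^*$, $F_1^1=F_0^2+Z^*$ and $F_1^2=G^1+G^2$. By \eqref{cost}, it suffices to prove that
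\begin{equation}\label{goal}
\Big|\frac d{dt}Ef(F_t^\iota)\Big|\prec\frac{n^\tau r}{t+1/n},\qquad\iota=1,2 .
\end{equation}

Fix $\iota$ and $t\in(0,1)$. Write $F_t^\iota=\mathcal A+\mathcal Z$, where $\mathcal Z$ is the Gaussian vector in parentheses, and put $g(w)=Ef(w+\mathcal Z)$. The covariance of $\mathcal Z$ is at least $c\sum_a\nu_a^2P_a$, where
\[
\nu_a^2=t+n^{2\tau}/u_a\quad(\iota=1),\qquad\nu_a^2=1\quad(\iota=2).
\]
In both cases $(t+1/n)/2\le\nu_a^2\le2$.

Fix an integer $k_0\ge2+2/\tau$. The vector $\mathcal Z$ is distributed as the sum of $k_0$ independent copies of $c'\sum_a\nu_aZ_a$ and an independent Gaussian remainder. Integrate by parts against a different copy for each derivative but the first, and use $|Df[v]|\le\|v\|_*$. For $k\le k_0+1$ and vectors $v_{s,j}\in\HH_{a_j}$ this gives
\begin{equation}\label{ibp}
\sup_w\Big|\sum_sD^kg(w)[v_{s,1},\dots,v_{s,k}]\Big|\le\frac C{\nu_{a_2}\cdots\nu_{a_k}}\,E\Big\|\sum_sv_{s,1}\prod_{j=2}^k\langle v_{s,j},Z^j\rangle\Big\|_*,
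\end{equation}
with independent standard normal vectors $Z^j$. Because $D^kg$ is symmetric, we are free to choose which argument comes first. Because the bound is uniform in $w$, it may be applied to vectors which depend on $\mathcal A$.

We have $P_a\eta^\iota=U_a^\top(X_{s,a})_{s\in\mathcal S}$, with the entries of the following table.
\[
\begin{array}{ll|cccc}
&\text{cell}&X_{s,a}&U_a&V_a&\bar X_a\\\hline
\iota=1&\text{positive}&x_s&\Phi_a(\bar y+x/2)&\Phi_a(\bar y+x)&C\\
\iota=1&\text{zero}&\xi_s&\Phi_a&\Phi_a&C\\
\iota=2&\text{positive}&y_s^a&\Phi_a(y^a/2)&\Phi_a(y^a)&2\lambda_a\\
\iota=2&\text{zero}&\bar\zeta_s&\Phi_a&\Phi_a&2L^2
\end{array}
\]
Here $|X_{s,a}|\le\bar X_a$. Let $U_{s,a},V_{s,a}\in\HH_a$ be the $s$th rows of $U_a$ and $V_a$. They do not involve $X_s=(X_{s,a})_a$, since $\hat w$ has zero diagonal. As a function of $X_s$, the vector $\eta^\iota$ is affine, with $\partial\eta^\iota/\partial X_{s,a}=V_{s,a}$.

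For $\iota=2$ the vectors $X_s$ are independent and centered. For $\iota=1$ this is true given $\mathcal G$, and $\bar y$ and $\eta^2$ are $\mathcal G$-measurable. Let $\cum_s(a_1,\dots,a_k)$ denote the joint cumulants of $X_s$, taken given $\mathcal G$ if $\iota=1$. In that case they depend only on $\chi_s$.

Gaussian integration by parts gives
\[
2\frac d{dt}Ef(F_t^\iota)=E\langle D^2g(\mathcal A),P\Sigma^\iota P\rangle-(1-t)^{-1/2}\sum_{s,a}EX_{s,a}Dg(\mathcal A)[U_{s,a}] .
\]
Apply (C) to each $X_s$, with the others held fixed. Apart from the remainder and from bounded factors, the right-hand side becomes a sum of $(\log n)^C$ terms of two kinds:
\begin{align}
&E\langle D^2g(\mathcal A),\mathcal E_{a,a'}\rangle,\qquad\mathcal E_{a,a'}=U_a^\top\diag\big(\cum_s(a,a')\big)V_{a'}-P_a\Sigma^\iota P_{a'},\label{second}\\
&E\sum_s\cum_s(a_1,\dots,a_k)\,D^kg(\mathcal A)[U_{s,a_1},V_{s,a_2},\dots,V_{s,a_k}],\qquad3\le k\le k_0.\label{higher}
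\end{align}

\emph{Step 4: the remainder and the terms \eqref{higher}.} Put $\varrho_a=u_a^{-1/2}$ for positive cells and $\varrho_a=L^{-2}u_a^{-1/2}$ for zero cells. By Lemma \ref{op}(i) and $b_0\ge L^4$, the matrices $U_a,V_a$ have norms $\prec1$ and row norms $\prec\varrho_a$. In all four cases of the table,
\begin{equation}\label{small}
\bar X_a\varrho_a\le Cn^{-\tau}\nu_a .
\end{equation}
Apply \eqref{ibp} to each $s$ separately and use $\|w\|_*\le C\sqrt n|w|$. The total remainder is then $\prec n^{3/2-k_0\tau}\le1$.

In \eqref{higher}, relabel the arguments so that $a_1$ has the smallest level. If one of the other cells is a zero cell, call it $a_3$ and bound the cumulant with the H\"older exponents $(2,2,\infty,\dots,\infty)$. Otherwise use the exponents $(2,4,4,\infty,\dots,\infty)$. In both cases
\begin{equation}\label{cumbd}
|\cum_s(a_1,\dots,a_k)|\,\varrho_{a_3}\le Cu_{a_3}^{-1/2}\prod_{j\ge4}\bar X_{a_j}.
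\end{equation}
Let $\mathsf M_j$ be the matrix, $U_{a_j}$ or $V_{a_j}$, whose rows $v_{s,j}$ now occupy position $j$. The vector on the right of \eqref{ibp} is
\[
\mathsf M_1^\top\diag(\delta_s)\mathsf M_2Z^2_{a_2},\qquad\delta_s=\cum_s(a_1,\dots,a_k)\prod_{j\ge3}\langle v_{s,j},Z^j\rangle .
\]
By \eqref{small} and \eqref{cumbd}, $\max_s|\delta_s|\prec u_{a_3}^{-1/2}\prod_{j\ge4}\nu_{a_j}$. Now apply (G) to $Z^2$, given all other variables, and use \eqref{Za}. The term \eqref{higher} is
\[
\prec\frac{r\sqrt{u_{a_1}/u_{a_3}}}{\nu_{a_2}\nu_{a_3}}\le\frac{2r}{t+1/n}.
\]

\emph{Step 5: the terms \eqref{second} for cells of the same type.} Put $u=u_a\wedge u_{a'}$ and $Q_s=\cum_s(a,a')$, so that $|Q_s|\le C$. We claim that
\begin{equation}\label{Ebd}
\|\mathcal E_{a,a'}\|\prec n^\tau u^{-1/2}.
\end{equation}
For zero cells, $U_a^\top QV_{a'}=P_a\Delta P_{a'}$ with $\Delta_{0,s}=Q_s$. For positive cells, such a representation holds up to an error $\prec u^{-1/2}$ by Lemma \ref{op}(ii), which is applied given $\chi$ if $\iota=1$. It remains to compare $\Delta$ with $\Sigma^\iota$.

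Let $\iota=2$. For positive cells, $Q_s=Ey_s^ay_s^{a'}$ and $\Delta_{h,s}=Q_sQ_{s-h}=\Sigma^2_{h,s}+O(n^\tau u^{-1/2})$ by \eqref{trunc}. For zero cells, $|E\bar\zeta_s^2-E\zeta_s^2|\le CL^{4-q}=CL^4/n\le C/u$.

Let $\iota=1$. Then $\Delta_{0,s}=E(\xi_s^2\mid\chi_s)$. For positive cells, $Q_s=E(x_s^2\mid\chi_s)$ and
\[
\Delta_{h,s}=Q_sQ_{s-h}+Q_sE(\bar y_{s-h}^2\mid\chi_{s-h})+Q_{s-h}E(\bar y_s^2\mid\chi_s).
\]
So $\Delta_{h,s}$ is a bounded function of $(\chi_s,\chi_{s-h})$ with mean $\Sigma^1_{h,s}+O(n^\tau u^{-1/2})$. The operator $P_a(\Delta-E\Delta)P_{a'}$ is block diagonal in $h$. Its nonzero blocks are
\[
\sum_s(\Delta_{h,s}-E\Delta_{h,s})(\Pi e_s)(\Pi'e_s)^\top,
\]
where $\Pi,\Pi'$ project onto the two Haar families. Thus $|\Pi e_s|=m^{-1/2}$ and $|\Pi'e_s|=m'^{-1/2}$. The summands are independent if $h=0$. For $h\ge1$ they are independent within each parity class of $\lfloor s/h\rfloor$. By (B), the blocks have norms $\prec(m\wedge m')^{-1/2}\le u^{-1/2}$. This proves \eqref{Ebd}.

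Apply \eqref{ibp} with the cell of smaller level in the first position. By (G), \eqref{Za} and \eqref{Ebd}, the term \eqref{second} is $\prec n^\tau r(t+1/n)^{-1/2}$.

\emph{Step 6: the terms \eqref{second} for cells of different types.} Let $a_0$ be the zero cell and $a$ the positive one. Up to transposition, the matrix is $\mathcal E=\Phi_{a_0}^\top Q\Phi_a(z)$, as in Lemma \ref{op}(iii), again given $\chi$ if $\iota=1$. For symmetric innovations $\pi_s^1$ and $\pi_s^2$ are symmetric, so that $Q=0$. Otherwise $b_0\ge n^{1-\vartheta}$, and we use \eqref{haar} and Lemma \ref{op}(iii). If $u_{a_0}\le u_a$, then
\[
E\|\mathcal EZ_a\|_*\prec\sqrt{m_0/u_a}\le\sqrt{b_0}.
\]
If $u_{a_0}>u_a$, then $m/m_0\le b_a/b_0$. Since $\sum_{h\in\cH_B}|\bar\theta_h|\le CB^{1/2-\vartheta}$,
\[
E\|\mathcal E^\top Z_{a_0}\|_*\prec B^{1/2-\vartheta}\sqrt{m/m_0}\le n^{1-\vartheta}/\sqrt{b_0}\le\sqrt{b_0}.
\]
In either case \eqref{ibp} shows that the term is $\prec r(t+1/n)^{-1/2}$. Steps 4--6 prove \eqref{goal}.
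\end{proof}

\subsection{Proofs of the Results of Sections 3 and 4}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{core} with $\tau/2$. By Kantorovich--Rubinstein duality on the quotient of $\HH$ by the null space of $\|\cdot\|_*$, there is a coupling with $E\|\eta-G\|_*\prec n^{\tau/2}r$. By the transfer theorem (Kallenberg, 2002, Theorem 6.10), the whole array $G$ can be realized as a function of the innovations and an independent uniform variable. Using independent uniform variables for the $K$ sites makes the pairs independent. Lemma \ref{reduce} now gives $E\max_{c,c',k}|D_k-W_k|\prec n^{\tau/2}r$. Since $r\prec\sqrt N\rho_{T,j}$, the theorem follows.
\end{proof}

\begin{proof}[Proofs of Corollaries \ref{ssq} and \ref{pooled} and of Lemma \ref{test}]
The bound \eqref{root} and Corollary \ref{pooled} follow from the triangle inequality. Passing to bridges at most doubles all maxima. By L\'evy's inequality and Lemma \ref{width},
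\[
E\max_{k\le n}\|\bm W_k\|_\cV\le C\sqrt n\Big(1+\sum_B\sqrt{\log2B}\,\Upsilon_B\Big)\prec\sqrt n\,\ell^{1-\beta}.
\]
Together with $|x^2-y^2|\le|x-y|(|x-y|+2|y|)$, this gives \eqref{square}. Under $H_0$, $\breve Q_T$ is the supremum of the bridge version of $S_T$. Lemma \ref{test} therefore follows from Corollary \ref{ssq} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We first remove the absolute values. Suppose that two seminorms attain their maxima over $\cV$ at $\bm v_1$ and $\bm v_2$. At one of the points $\bm v_1$, $\bm v_2$, $(\bm v_1+\bm v_2)/2$, both are at least a third of their maxima. Apply this to each argument of the bilinear forms $\bm D_k-\bm W_k$ and $\bm D_k+\bm W_k$ in turn. Since $\big||x|-|y|\big|=\min_\pm|x\pm y|$, we obtain
\begin{equation}\label{signs}
\sqrt N\sup\big|\sqrt{S_T}-\sqrt{S^*_T}\big|\ge\tfrac19\max_{k\le N}\min_\pm\|\bm D_k\pm\bm W_k\|_\infty .
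\end{equation}
In this proof $n=N$ is large, $J=\lfloor\frac12\log d_T\rfloor$, and $g_h(k)=\sum_{s=1}^kG_{h,s}$. Note that $W_k(c,c')=\sum_{l,l'}c_lc'_{l'}g_{|l-l'|}(k)$. We specify at most $d_T$ filters and give zero coefficients to the remaining coordinates.

\emph{The case $\vartheta\le1/6$.} Here $\gamma=2-2\beta$. Put $A=Jn$. For each $\varsigma\in\{-1,1\}^J$ take the filter
\[
c_l=A^{-\beta}\sum_{j=1}^J\varsigma_j1\{(j-1)n\le l<jn\}.
\]
Then $\sum_{i=1}^nY_i(c)=A^{-\beta}\sum_j\varsigma_jX_j$, where $X_j=\sum_{i=1}^n\sum_{l=(j-1)n}^{jn-1}\epsilon_{i-l}$. The $X_j$ are $1$-dependent, with $EX_j^2\asymp n^3$ and $EX_j^4\le Cn^6$. Hence $E|X_j|\ge cn^{3/2}$. By Chebyshev's inequality, $\sum_j|X_j|\ge cJn^{3/2}$ with probability tending to one. On this event
\[
\max_c\sum_{i=1}^nY_i(c)^2\ge n^{-1}A^{-2\beta}\Big(\sum_j|X_j|\Big)^2\ge cA^{2-2\beta}.
\]
The centering is at most $CnA^{1-2\beta}=CA^{2-2\beta}/J$, so $\|\bm D_n\|_\infty\ge cA^{2-2\beta}$. In contrast,
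\[
E\|\bm W_n\|_\infty\le2A^{1-2\beta}EF\big(g(n),[0,A)\big)\le CA^{2-2\beta}\sqrt{(\log A)/J}=o(A^{2-2\beta}).
\]
Since $A^{2-2\beta}=n^{1/2-\vartheta}J^\gamma$, the claim follows from \eqref{signs}.

\emph{The case $\vartheta>1/6$.} Here $\gamma=\beta-1/2$. Put $A=\lfloor n/J\rfloor$, so that $n/2\le JA\le n$. For $0\le p<A$ and $\varsigma\in\{-1,1\}^J$, take the real and imaginary parts of
\[
c_l=A^{-\beta}e^{-2\pi\mathrm ipl/A}1\{l<A\},\qquad
c_l'=(3n)^{-\beta}e^{2\pi\mathrm ipl/A}\sum_{j=1}^J\varsigma_j1\{2jA\le l<(2j+1)A\}.
\]
These are $2A(1+2^J)\le d_T$ filters. They have lags below $3n$ and satisfy (A1).

Let $I=\lceil50\log n\rceil$ and $m=\lfloor n/I\rfloor$, and write $\operatorname{cas}=\cos+\sin$. For $1\le i\le I$ put
\[
X_{i,j,p}=\sum_h\operatorname{cas}(2\pi ph/A)\,(A-|h-2jA|)_+\big\{g_h(im)-g_h((i-1)m)\big\}.
\]
This is a Gaussian vector of dimension $n_*=IJA\ge25n\log n$. Different pairs $(i,j)$ use disjoint sets of the $G_{h,s}$. For fixed $(i,j)$, collect the lags by their residue $h_0$ modulo $A$. This gives $A$ independent variables with variances at least $cm\{h_0^2+(A-h_0)^2\}\ge cmA^2/2$. The matrix $A^{-1/2}(\operatorname{cas}(2\pi ph_0/A))_{p,h_0}$ is orthogonal. Hence all eigenvalues of the covariance of $X$ are at least $cmA^3$, and its density is at most $(cmA^3)^{-n_*/2}$.

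The variable $(3nA)^{-\beta}\sum_j\varsigma_jX_{i,j,p}$ is the real plus the imaginary part of $W_{im}(c,c')-W_{(i-1)m}(c,c')$. It is thus a signed sum of eight entries of these matrices. Fix nonrandom matrices $\bm F_i$ and $\varrho>0$, and consider the event $\max_i\|\bm W_{im}-\bm F_i\|_\infty\le\varrho$. As $\varsigma$ is arbitrary, any two values of $X$ on this event have $\ell_1$-distance at most $R=16\varrho IA(3nA)^\beta$. An $\ell_1$-ball of radius $R$ has volume at most $(2eR/n_*)^{n_*}$. The event therefore has probability at most
\[
\Big(\frac{C\varrho(nA)^\beta}{J\sqrt{mA^3}}\Big)^{n_*}\le e^{-n_*},
\qquad\text{if}\quad\varrho=cJ\sqrt{mA^3}(nA)^{-\beta}\asymp\frac{n^{1/2-\vartheta}J^\gamma}{\sqrt{\log n}}
\]
with a sufficiently small constant $c$.

On the other hand, $(\bm D_k)_{k\le n}$ is a function of at most $4n$ innovations. With probability tending to one they are all bounded by $n$. Rounding them to multiples of $n^{-4}$ then changes no entry of any $\bm D_k$ by more than one. Allowing for signs, $(\pm\bm D_{im})_{i\le I}$ is thus within distance one of a nonrandom set with at most $2^I(2n^5+1)^{4n}\le e^{21n\log n}$ elements. A union bound gives
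\[
P\Big(\max_{i\le I}\min_\pm\|\bm D_{im}\pm\bm W_{im}\|_\infty\le\varrho-1\Big)\le e^{21n\log n-n_*}+o(1)\longrightarrow0 .
\]
Since $\varrho\to\infty$, the claim follows from \eqref{signs}. In both cases only the marginal laws of $\bm D$ and $\bm W$ were used, so the convergence is uniform over couplings.
\end{proof}

\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. \emph{Probab. Theory Related Fields} 72, 289--303.
\item Berkes, I., Liu, W. and Wu, W. B. (2014). Koml\'os--Major--Tusn\'ady approximation under dependence. \emph{Ann. Probab.} 42, 794--817.
\item Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178; arXiv:1905.13615.
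\item Bony, J.-M. (1981). Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 14, 209--246.
\item Bours, M. and Steland, A. (2021). Large-sample approximations and change testing for high-dimensional covariance matrices of multivariate linear time series and factor models. \emph{Scand. J. Statist.}, doi:10.1111/sjos.12508.
\item Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34; arXiv:2201.05142.
\item Chatterjee, S. (2012). A new approach to strong embeddings. \emph{Probab. Theory Related Fields} 152, 231--264.
\item de la Pe\~na, V. H. and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to Independence}. Springer.
\item Haagerup, U. and Pisier, G. (1993). Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71, 889--925.
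\item Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131.
\item Kouritzin, M. A. (1995). Strong approximation for cross-covariances of linear variables with long-range dependence. \emph{Stochastic Process. Appl.} 60, 343--353.
\item Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 256--306.
\item Li, X. and Wu, W. B. (2026). Sharp dependence conditions for Koml\'os--Major--Tusn\'ady approximation of stationary processes. arXiv:2612.25775.
\item Mause, N. and Steland, A. (2020). Detecting changes in the second moment structure of high-dimensional sensor-type data in a $K$-sample setting. arXiv:2001.05204.
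\item Mies, F. and Steland, A. (2022). Projection inference for high-dimensional covariance matrices with structured shrinkage targets. arXiv:2211.02368.
\item Steland, A. (2019). Testing and estimating change-points in the covariance matrix of a high-dimensional time series. arXiv:1912.04677.
\item Steland, A. and von Sachs, R. (2017). Large-sample approximations for variance-covariance matrices of high-dimensional time series. \emph{Bernoulli} 23; arXiv:1704.06230.
\item Steland, A. and von Sachs, R. (2018). Asymptotics for high-dimensional covariance matrices and quadratic forms with applications to the trace functional and shrinkage. \emph{Stochastic Process. Appl.} 128; arXiv:1711.01835.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item Zhai, P. S., Kolar, M. and Wu, W. B. (2026). Simultaneous inference for covariance and precision matrices of long-range dependent time series. arXiv:2604.16219.
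\end{list}}

\end{document}
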